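\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Limits of the Penalty Approach to Group-Sparse Feedback Linear-Quadratic Control:\\ {\L}ojasiewicz Exponents and Lower Bounds for PALM}}
\author{Claude}
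\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li and Ni design group-sparse linear-quadratic (LQ) controllers by applying a proximal alternating linearized minimization (PALM) scheme to a penalized semidefinite problem. Their convergence rate depends on a {\L}ojasiewicz exponent $\theta$ that is left undetermined. For each fixed penalty parameter, we find all values that $\theta$ can take. For plants with polytopic uncertainty they are the rational numbers in $[1/2,1)$. For known plants there is a gap: the values are $1/2$ and the rational numbers in $[3/4,1)$. For each rational $\theta\in(1/2,1)$ and each small sparsity weight, we construct a plant on which the matrix iterates converge at exactly the rate $k^{-(1-\theta)/(2\theta-1)}$. This holds for every permitted choice of step sizes, from an open set of initial points. We also construct known plants with $n$ states and bounded data on which, from a ball of initial points of fixed radius, the iterates need $2^{2^{\Omega(n)}}$ steps to come within a fixed distance of the unique global minimizer. The disturbance covariance of these plants is scaled to the penalty parameter, so the lower bounds do not concern a fixed plant with a growing penalty.
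\end{abstract}

\section{Introduction}

Each nonzero block of a feedback gain is a communication link, and in a large network one wants few of them. Consider the linear time-invariant system
\begin{equation}\label{system}
\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx,
\end{equation}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The sparse feedback LQ (SF-LQ) problem trades the $\mathcal H_2$ cost of $K$ against the number of its nonzero blocks.

Feng, Li and Ni \cite{FLN} parameterize $K$ by a positive semidefinite matrix $W$ and move the structural constraints on $W$ into a quadratic penalty with parameter $\rho$. They prove that a PALM scheme converges to a critical point of the resulting problem. If $\theta$ is the {\L}ojasiewicz exponent at that point, then Theorem 5 of \cite{FLN} gives linear convergence for $\theta\le1/2$, and otherwise
\begin{equation}\label{rate}
\|W^k-W^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
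\end{equation}
The remark after that theorem indicates that $\theta=1/2$ under additional conditions, which are not specified.

One might hope that no conditions are needed. The weights and the disturbance covariance are positive definite, Slater's condition holds, and a known plant contributes a single Lyapunov inequality. We therefore ask which exponents occur for LQ problems, and whether the algorithm is ever as slow as \eqref{rate}.

\subsection{Related Works}

\noindent\textbf{1) Sparse Feedback LQ Problem.}
The parameterization goes back to Geromel \textit{et al.} (1994) \cite{GBP}. The sequel \cite{FLN2} to \cite{FLN} treats the constrained problem by Douglas--Rachford splitting. It also relates stationary points to minimizers for a fixed topology, an observation that we use for the penalized problem. Ahmadi \textit{et al.} (2026) \cite{ACNT} construct plants whose stabilizing output feedback gains are too long to write down in polynomial time. In our known plants the minimizer has small integer entries when $\rho=2$, and the difficulty lies in approaching it.

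\noindent\textbf{2) {\L}ojasiewicz Exponents and Error Bounds.}
Rates of the form \eqref{rate} are due to Attouch and Bolte (2009) \cite{AB}. PALM was introduced in \cite{BST}, and the variant used in \cite{FLN} is that of Bo\c{t} \textit{et al.} (2019) \cite{BCN}. Li and Pong (2018) \cite{LP} and Yu \textit{et al.} (2022) \cite{YLP} give calculus rules and sufficient conditions for $\theta=1/2$. Worst-case exponents for deep matrix factorization are studied in \cite{ERA}. For general linear matrix inequalities (LMIs), Sturm (2000) \cite{Sturm} proves a H\"older error bound and shows by repeated squaring that its exponent can be exponentially small; see also \cite{LLP,Pataki}. Such examples choose their affine constraints freely, which the LQ problem does not allow.

\noindent\textbf{3) Slow Convergence of First-Order Methods.}
Sublinear rates of projection methods on degenerate problems are studied in \cite{BLY,DLW}. For conic programs, Ding \textit{et al.} (2026) \cite{DLY} prove local linear convergence of splitting methods under strict complementarity, and Kang and Yang (2026) \cite{KY} study regions of slow progress. The closest lower bound that we know is by Jiang (2026) \cite{Jiang}. It gives a $3\times3$ semidefinite program on which the primal--dual hybrid gradient method has primal error of exact order $k^{-1/2}$ from an open set of initial points. We know of no earlier lower bound for the problem or the algorithm of \cite{FLN}.

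\subsection{Contributions}

The penalty parameter $\rho>0$ is arbitrary but fixed. The constructions use scalar blocks, a disturbance covariance proportional to $1/\rho$, and a sparsity weight at most an absolute constant times $1/\rho$.

\noindent\textbf{1) Contributions for the LQ Problem.}
\begin{itemize}
\item For a known plant with any block structure, $\theta=1/2$ or $3/4\le\theta\le1-2^{1-n}$ (Theorem \ref{thm:gap}).
\item Every rational number in $[3/4,1)$ occurs for a known plant, and uncertainty fills the gap $(1/2,3/4)$ with all of its rational points. This determines the set of exponents (Corollary \ref{cor:all}).
\end{itemize}

\noindent\textbf{2) Contributions for the Algorithm.}
\begin{itemize}
\item For every rational $\theta\in(1/2,1)$ and all step sizes permitted in \cite{FLN}, the rate \eqref{rate} is attained from an open set of initial points (Theorem \ref{thm:rate}).
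\item On known plants with $n=6\ell-3$ states and bounded data, the matrix iterates need at least a constant times $2^{2^\ell}$ steps to reach a fixed accuracy. This holds on a ball of initial points whose radius does not depend on $n$ (Theorem \ref{thm:double}).
\end{itemize}

Encoding rational powers by $2\times2$ LMIs is classical \cite{BN}, and we index these LMIs by the mediated sets of Reznick \cite{Reznick}. The main new step is a three-state module whose copies realize such a system of LMIs inside one penalized Lyapunov inequality.

\section{Preliminaries}

\textbf{Notation.} The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\one=(1,1,1)^\top$. The matrix $\off(Y)$ is $Y$ with its diagonal set to zero. We write $\delta_{\mathscr C}$ for an indicator function and $\partial$ for the limiting subdifferential. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We often use
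\begin{equation}\label{psd}
\|TW\|^2\le\|W\|\Tr(TWT^\top)\qquad\text{for }W\succeq0.
\end{equation}

\subsection{Penalized SF-LQ Formulation}

The pair $(A,B_2)$ lies in a polytope with vertices $(A_j,B_{2,j})$, $j=1,\dots,M$. The plant is \emph{known} if $M=1$. Put $\Sigma=B_1B_1^\top$, $Q=C^\top C$ and $R=\diag(Q,D^\top D)$. For $W=\left[\begin{smallmatrix}Y&L^\top\\L&W_3\end{smallmatrix}\right]\in\mathbb S^{n+m}$, let
\[
Z_j(W)=-A_jY-YA_j^\top+B_{2,j}L+L^\top B_{2,j}^\top-\Sigma,\qquad
\mathscr C=\{W\succeq0\colon Z_j(W)\succeq0\text{ for all }j\}.
\]
We abbreviate $Z_1$ to $Z$. The gain associated with $W$ is $LY^{-1}$. The sign of $B_2$ follows \cite{FLN2}; replacing $B_2$ by $-B_2$ gives the convention of \cite{FLN}. The hypotheses of \cite{FLN} are in force throughout.

\begin{assumption}\label{ass}
$C^\top D=0$, $R\succ0$, $\Sigma\succ0$, the plant is stabilizable, and the LMIs defining $\mathscr C$ are strictly feasible.
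\end{assumption}

Partition the states and inputs into groups, and let $g(P)$ be $\gamma>0$ times the number of nonzero blocks of $P\in\mathbb R^{m\times n}$. The penalized problem is to minimize
\begin{equation}\label{F}
F(W,P)=f(W)+g(P)+H(W,P),\qquad f=\ip{R}{\cdot}+\delta_{\mathscr C},\qquad H=\tfrac\rho2\|\mathcal AW+\mathcal BP\|^2.
\end{equation}
Here $\mathcal AW+\mathcal BP$ lists the blocks of $Y$ above the diagonal and the matrix $L-P$. For a nonsymmetric $W$, the matrix $L$ is its lower left block. Thus $\mathcal A$ selects distinct coordinates, and $\mathcal B^\top\mathcal B=I$. The PALM scheme of \cite{FLN} is
\begin{equation}\label{PALM}
\begin{aligned}
P^{k+1}&\in\mathbf{prox}_{g/\mu}\big(P^k-\mu^{-1}\nabla_PH(W^k,P^k)\big),\\
z^{k+1}&=\mathbf{prox}_{f/\beta}(W^k+\beta^{-1}u^k),\\
W^{k+1}&=W^k-\tau^{-1}\big(\nabla_WH(W^k,P^{k+1})+u^k+\beta(W^k-z^{k+1})\big),\\
u^{k+1}&=u^k+\sigma\beta(W^{k+1}-z^{k+1}).
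\end{aligned}
\end{equation}
Its state is $\omega^k=(W^k,P^k,u^k)$. We call the step sizes \emph{admissible} if
\begin{equation}\label{adm}
0<\sigma<2,\qquad\beta>0,\qquad\mu>\rho,\qquad\tau>\rho+\frac\beta{2-\sigma}.
\end{equation}
This includes every choice permitted by Lemma 4 of \cite{FLN}. Indeed, such a choice has $\sigma<1$, $\mu>\rho$, $2\tau>\beta$ and
\[
\tau>\frac{\rho+\beta}2+\frac{4\sigma\tau^2}\beta+\frac{8(\sigma\tau+\rho)^2}{\sigma\beta}\ge\frac\beta2+\sigma\beta+8\rho.
\]

\subsection{The {\L}ojasiewicz Exponent}

The exponent of a function $\psi$ at a critical point $\bar v$ is the infimum of the $\theta\ge0$ such that
$|\psi(v)-\psi(\bar v)|^\theta\lesssim\dist(0,\partial\psi(v))$
whenever $v$ is near $\bar v$ and $|\psi(v)-\psi(\bar v)|$ is small and nonzero. The restriction on function values is the usual one, and it is needed because $g$ is discontinuous.

The exponent in \eqref{rate} is that of the regularized augmented Lagrangian
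\begin{align*}
\Psi={}&f(z)+g(P)+H(W,P)+\ip{u}{W-z}+\tfrac\beta2\|W-z\|^2\\
&+C_0\|u-u'+\sigma(\tau-\beta)(W-W')\|^2+C_1\|W-W'\|^2,
\end{align*}
where $C_0,C_1>0$. The following lemma collects standard facts. It shows that this exponent depends only on the corresponding critical point of $F$. We denote it by $\theta$.

\begin{lemma}\label{lem:growth}
Let $(\bar W,\bar P)$ be a critical point of $F$, and let $\mathcal P$ be the space of matrices supported on the nonzero blocks of $\bar P$. Then $(\bar W,\bar P)$ minimizes the convex function $\psi=f+H+\delta_{\mathcal P}(P)$. There is a least $q\ge2$ such that
\begin{equation}\label{growth}
\dist(\cdot,\argmin\psi)^q\lesssim\psi-\min\psi\qquad\text{near }(\bar W,\bar P).
\end{equation}
This $q$ is rational, and $\theta=1-1/q$.
\end{lemma}

\begin{proof}
A nearby point with a nearby value of $F$ has the same block support as $\bar P$. At such a point $\partial g(P)=\mathcal P^\perp$, so $\partial F=\partial\psi$, and $F-\psi$ is constant on these points. This gives the first claim. For a closed convex function, the {\L}ojasiewicz inequality with exponent $1-1/q$ is locally equivalent to \eqref{growth} \cite[Theorem 5]{BNPS}.

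Put $e=W-z$ and $y=u+\nabla_WH(z,P)+\frac\rho2\mathcal A^\top\mathcal Ae+\frac\beta2e$. The first line of $\Psi$ equals $F(z,P)+\ip ye$. Hence an invertible linear change of variables turns $\Psi$ into the sum of $F$ and a nondegenerate quadratic form in separate variables. Its exponent is therefore the maximum of $1/2$ and the exponent of $F$.

Let $m(r,s)$ be the smaller of $s^2$ and the infimum of $\psi-\min\psi$ over the points within distance $r$ of $(\bar W,\bar P)$ and at distance at least $s$ from $\argmin\psi$. This function is positive and semialgebraic. Hence $m(r,s)\asymp s^{q(r)}$ as $s\downarrow0$, where $q(r)$ is rational and takes finitely many values (piecewise uniform asymptotics, \cite[Section 4]{DM}). Since $q(r)$ is monotone, it is constant for small $r$, and this constant is $q$.
\end{proof}

\section{Exponents of Known Plants}

We begin with a dichotomy for LMIs. Its proof is a single step of facial reduction, and it may be known to specialists.

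\begin{lemma}\label{lem:lmi}
Let $\mathcal V\subseteq\mathbb S^r$ be an affine subspace, $\mathcal S=\mathcal V\cap\mathbb S^r_+$ and $\bar G\in\mathcal S$. Suppose that
\begin{equation}\label{eb}
\dist(G,\mathcal S)^s\lesssim\dist(G,\mathcal V)\qquad\text{for }G\succeq0\text{ near }\bar G
\end{equation}
holds for some $s\in[1,2)$. Then it holds for $s=1$.
\end{lemma}

\begin{proof}
Choose $G^\circ$ in the relative interior of $\mathcal S$, inside the neighborhood in \eqref{eb}. In a suitable orthonormal basis $G^\circ=\diag(G_1,0)$ with $G_1\succ0$, and $\mathcal S$ lies in the subspace $\mathcal F=\{\diag(*,0)\}$. Let $\mathcal L=\mathcal V-G^\circ$, and let $\mathcal K$ be the cone of symmetric matrices whose lower right block is positive semidefinite.

Suppose that $V\in\mathcal L\cap\mathcal K$ and $V\notin\mathcal F$. By the Schur complement, $G^\circ+tV+ct^2I\succeq0$ for a large $c$ and all small $t>0$. This matrix is within $O(t^2)$ of $\mathcal V$, while its distance from $\mathcal F$ has order $t$. This contradicts $s<2$.

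Since $\mathcal K+\mathcal F=\mathcal K$, it follows that $\mathcal K\cap(\mathcal L+\mathcal F)=\mathcal F$. Let $G\succeq0$ be near $\bar G$, and put $\epsilon=\dist(G,\mathcal V)$. Compactness of the unit sphere of $\mathcal K\cap\mathcal F^\perp$ gives
$\dist(G,\mathcal F)\lesssim\dist(G,\mathcal L+\mathcal F)\le\epsilon$.
So some $G'$ in the affine subspace $\mathcal V\cap\mathcal F$ satisfies $\|G-G'\|=O(\epsilon)$. Then $G'\succeq-O(\epsilon)I$, and $(1-t)G'+tG^\circ\in\mathcal S$ for some $t=O(\epsilon)$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let the plant be known, with any block structure and any $\rho,\gamma>0$. At every critical point of $F$, either $\theta=1/2$ or $3/4\le\theta\le1-2^{1-n}$.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{lem:growth}. Let $\Pi W$ list the blocks of $Y$ above the diagonal and the blocks of $L$ outside the support of $\bar P$. For $P\in\mathcal P$,
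\[
\psi-\min\psi=\psi_0(W)+\tfrac\rho2\|P-\mathrm{Proj}_{\mathcal P}L\|^2,\qquad\psi_0=f+\tfrac\rho2\|\Pi\,\cdot\|^2-\min\psi.
\]
It suffices to study the growth of $\psi_0$. By strict feasibility there are multipliers $S,X\succeq0$ such that, for all symmetric $W$,
\begin{equation}\label{kkt}
\ip R{W-\bar W}+\rho\ip{\Pi\bar W}{\Pi(W-\bar W)}=\ip SW+\ip X{Z(W)}.
\end{equation}
Consequently
\begin{equation}\label{psi0}
\psi_0(W)=\ip SW+\ip X{Z(W)}+\tfrac\rho2\|\Pi(W-\bar W)\|^2\qquad\text{on }\mathscr C.
\end{equation}
Taking $W=0$ in \eqref{kkt} shows that $X\ne0$. So $r=\dim\ker X\le n-1$.

If $\bar Yv=0$, then $\bar Lv=0$ and $0\le v^\top Z(\bar W)v=-v^\top\Sigma v$. Hence $\bar Y\succ0$. Put $K=\bar L\bar Y^{-1}$ and $T=[-K~~I]$, and note that $\bar A=A-B_2K$ is Hurwitz. By \eqref{kkt}, $S\bar W=0$ and the lower right block of $S$ is $D^\top D$. These two facts force $S=T^\top D^\top DT$.

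Let the columns of $U$ be an orthonormal basis of $\ker X$. For $G\in\mathbb S^r$ define
\[
\mathcal W(G)=\begin{bmatrix}I\\K\end{bmatrix}Y\begin{bmatrix}I\\K\end{bmatrix}^\top,\qquad\text{where }\bar AY+Y\bar A^\top+\Sigma+UGU^\top=0.
\]
This is an affine bijection onto $\{W\colon TW=0,\ XZ(W)=0\}$, and it maps $\mathbb S^r_+$ into $\mathscr C$. Let $\mathcal V=\{G\colon\Pi\mathcal W(G)=\Pi\bar W\}$. By \eqref{psi0}, $\argmin\psi_0=\mathcal W(\mathcal V\cap\mathbb S^r_+)$, and $\psi_0(\mathcal W(G))\asymp\dist(G,\mathcal V)^2$ for $G\succeq0$.

Conversely, let $W\in\mathscr C$ be near $\bar W$, and put $G=U^\top Z(W)U\succeq0$. The difference $W-\mathcal W(G)$ is affine in $W$ and vanishes on the range of $\mathcal W$. By \eqref{psd} and \eqref{psi0},
\[
\|W-\mathcal W(G)\|\lesssim\|TW\|+\|XZ(W)\|\lesssim\psi_0(W)^{1/2},\qquad\dist(G,\mathcal V)\lesssim\psi_0(W)^{1/2}.
\]
So for $s\ge1$, condition \eqref{growth} holds with $q=2s$ if and only if \eqref{eb} holds at $\bar G=U^\top Z(\bar W)U$.

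If $r=0$, then $q=2$. If $r\ge1$, Sturm's error bound \cite{Sturm} states that \eqref{eb} always holds with $s=2^{r-1}$, so $q\le2^{n-1}$. Lemma \ref{lem:lmi} excludes $2<q<4$.
\end{proof}

\section{Construction of Slow Plants}\label{sec:con}

From now on $m=n$ and all blocks are scalars. It suffices to treat $\rho=2$. Indeed, multiply $(\Sigma,\gamma,W,P,z)$ by $a>0$, divide $(\rho,\mu,\beta,\tau)$ by $a$, and keep $u$. This multiplies $F$ by $a$ and preserves \eqref{PALM} and \eqref{adm}. For $\rho=2$ and symmetric $W$ we have $H=\frac12\|\off(Y)\|^2+\|L-P\|^2$.

\subsection{A Three-State Module}

Let $K_0=\one\one^\top$, $\Delta_0=\diag(\frac12,-\frac18,0)$, $J_0=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
\[
A_0=\begin{bmatrix}8&24&-38\\-8&-24&26\\-2&-8&4\end{bmatrix},\qquad
Y_0=\begin{bmatrix}13&6&8\\6&9&8\\8&8&8\end{bmatrix},\qquad
\Gamma_0=\begin{bmatrix}1&-4\\-1&3\\0&1\end{bmatrix}.
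\]
Direct multiplication gives
\begin{align}
\Sigma_0&\doteq-A_0Y_0-Y_0A_0^\top=\begin{bmatrix}112&80&90\\80&112&100\\90&100&96\end{bmatrix},\label{m1}\\
Q_0&\doteq-A_0^\top K_0-K_0A_0-K_0^2-\off(Y_0)=\begin{bmatrix}1&1&-1\\1&13&5\\-1&5&13\end{bmatrix},\label{m2}\\
\Gamma_0J_0\Gamma_0^\top&=-A_0\Delta_0-\Delta_0A_0^\top,\qquad\Gamma_0^\top\one=0.\label{m3}
\end{align}
The leading principal minors of $Y_0$, $\Sigma_0$ and $Q_0$ are $(13,81,8)$, $(112,6144,2624)$ and $(1,12,108)$. So all three are positive definite, and $A_0$ is Hurwitz. Since $\Tr\Sigma_0^{-1}=9548/2624<4$, we have $\Sigma_0\succeq I/4$. Finally, for $d\in\mathbb R^3$,
\begin{equation}\label{m4}
\big(A_0\diag(d)+\diag(d)A_0^\top\big)\one=\begin{bmatrix}6&24&-38\\-8&-32&26\\-2&-8&-4\end{bmatrix}d,
\end{equation}
which vanishes exactly when $\diag(d)$ is a multiple of $\Delta_0$.

\subsection{A Network of Modules}

A nonempty finite set $\Lambda\subset(0,1)$ is \emph{mediated} if each $\alpha\in\Lambda$ is the midpoint of two points $\alpha^-<\alpha^+$ of $\Lambda\cup\{0,1\}$. We fix such a pair for each $\alpha$. Let $\alpha_*<\alpha'$ be the two smallest elements of $\Lambda\cup\{1\}$. Every rational $b/a\in(0,1/2]$ occurs as $\alpha_*$, namely for $\Lambda=\{j/a\colon b\le j<a\}$.

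For each $\alpha\in\Lambda$, take a module $(\alpha,0)$ with label $\alpha$. Add a module $(\alpha,+)$ with label $\alpha^+$ if $\alpha^+<1$, and a module $(\alpha,-)$ with label $\alpha^-$ if $\alpha^->0$. Let $h$ be the number of modules, and let $\lambda(i)$ be the label of module $i$. Join the modules of each label in a path. Define a skew-symmetric $N\in\mathbb R^{h\times h}$ by $N_{ij}=-N_{ji}=1$ when $j$ follows $i$ on a path, with all other entries zero.

Give module $i$ two standard basis vectors $e_i,e_i'$ of $\mathbb R^{2h}$, and put
\[
p_\alpha^+=e_{(\alpha,0)}+e_{(\alpha,+)}+e'_{(\alpha,+)},\qquad
p_\alpha^-=e'_{(\alpha,0)}+e_{(\alpha,-)}+e'_{(\alpha,-)},
\]
omitting the terms of absent modules. These vectors have disjoint supports. Let $G^*$ be the orthogonal projector whose kernel is spanned by all $p_\alpha^+$ and by those $p_\alpha^-$ with $\alpha^->0$. With $\eta=1/120$, set
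\begin{gather*}
A_c=I_h\otimes A_0+N\otimes I_3,\qquad K=I_h\otimes K_0,\qquad\Gamma=I_h\otimes\Gamma_0,\\
Y^*=I_h\otimes Y_0,\qquad Z^*=\eta\Gamma G^*\Gamma^\top.
\end{gather*}
The plant has $n=3h$ states and the data
\begin{equation}\label{plant}
A=A_c+K,\qquad B_2=D^\top D=I,\qquad Q=I_h\otimes Q_0,\qquad\Sigma=I_h\otimes\Sigma_0-Z^*.
\end{equation}
Since $\|\Gamma_0\|^2=28$, we have $I/60\preceq\Sigma\preceq320I$. We take $B_1=\Sigma^{1/2}$, $C=[Q^{1/2}~~0]^\top$ and $D=[0~~I]^\top$.

Write $\mathcal T(Y)=\left[\begin{smallmatrix}Y&YK\\KY&KYK\end{smallmatrix}\right]$ and $T=[-K~~I]$. The candidate minimizer is
\[
W^*=\mathcal T(Y^*),\qquad P^*=KY^*.
\]
The matrix $P^*$ is block diagonal, and each row of each $3\times3$ block is $(27,23,24)$. From now on $\mathcal P$ is the space of matrices that vanish outside these blocks.

For $x=(x_\alpha)_{\alpha\in\Lambda}$, let
\[
\Delta(x)=\diag(x_{\lambda(i)})\otimes\Delta_0,\qquad\mathcal J(x)=\diag(x_{\lambda(i)})\otimes J_0.
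\]
The matrix $N$ is skew-symmetric and commutes with $\diag(x_{\lambda(i)})$. So \eqref{m1} and \eqref{m3} give, with $\hat Y=Y-Y^*$ and $E=L-KY$,
\begin{equation}\label{Z}
Z(W)=Z^*-A_c\hat Y-\hat YA_c^\top+E+E^\top,\qquad
-A_c\Delta(x)-\Delta(x)A_c^\top=\Gamma\mathcal J(x)\Gamma^\top.
\end{equation}
Also $A_cY^*+Y^*A_c^\top=-\Sigma-Z^*\prec0$, so $A_c$ is Hurwitz. The matrix $W^*$ lies in $\mathscr C$, and $2W^*+\diag(0,I)$ is strictly feasible. Thus Assumption \ref{ass} holds.

Define $\varphi=f+H-(f+H)(W^*,P^*)$. The next lemma shows that $\varphi$ controls every direction except the $\Delta(x)$.

\begin{lemma}\label{lem:res}
For $W\in\mathscr C$ and every $P$,
\begin{equation}\label{phi}
\varphi(W,P)=\Tr(TWT^\top)+\ip K{Z(W)}+\tfrac12\|\off(\hat Y)\|^2+\|L-P\|^2.
\end{equation}
If $W$ lies in a fixed bounded set and $\varphi\le\epsilon^2\le1$, then for some $x$,
\begin{equation}\label{res}
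\hat Y=\Delta(x)+O(\epsilon),\qquad W=\mathcal T(Y)+O(\epsilon),\qquad P=KY+O(\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{m2} and $N^\top=-N$, we have $K^2-A^\top K-KA=Q+\off(Y^*)$. Hence the first two terms of \eqref{phi} add up to $\ip RW+\ip{\off(Y^*)}Y$ plus a constant. This proves \eqref{phi} up to a constant. Both sides vanish at $(W^*,P^*)$, because $K\Gamma=0$.

All four terms of \eqref{phi} are nonnegative. By \eqref{psd}, each of $TW$, $Z(W)K$, $\off(\hat Y)$ and $L-P$ is $O(\epsilon)$. This gives the last two relations in \eqref{res}, and in particular $E=O(\epsilon)$. Index $3\times3$ blocks by modules, so that $Z(W)_{ij}\one=O(\epsilon)$. For $i=j$, equations \eqref{m4} and \eqref{Z} give a scalar $\xi_i$ with
\begin{equation}\label{local}
\hat Y_{ii}=\xi_i\Delta_0+O(\epsilon),\qquad Z(W)_{ii}=\Gamma_0(\eta G^*_{ii}+\xi_iJ_0)\Gamma_0^\top+O(\epsilon).
\end{equation}
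For $i\ne j$ we obtain $N_{ij}(\xi_j-\xi_i)\Delta_0\one=O(\epsilon)$. Since $\Delta_0\one\ne0$, modules with the same label have the same $\xi_i$ up to $O(\epsilon)$.
\end{proof}

The next two lemmas determine how large $x$ can be.

\begin{lemma}\label{lem:chain}
If $Z(W)\succeq0$, $\hat Y=\Delta(x)+O(\epsilon)$ and $E=O(\epsilon)$ with $0<\epsilon\le1$, then $x_\alpha=O(\epsilon^\alpha)$ for all $\alpha\in\Lambda$.
\end{lemma}

\begin{proof}
Since $\Gamma$ has full column rank, \eqref{Z} gives $G=\eta G^*+\mathcal J(x)+c\epsilon I\succeq0$ for a constant $c$. Put $m_\alpha=|x_\alpha|+\epsilon$ for $\alpha\in\Lambda$, and $m_0=1$, $m_1=\epsilon$. Then
\[
\ip{p_\alpha^-}{Gp_\alpha^+}=x_\alpha,\qquad\ip{p_\alpha^\pm}{Gp_\alpha^\pm}\lesssim m_{\alpha^\pm}.
\]
The Cauchy--Schwarz inequality gives $m_\alpha^2\le c_1m_{\alpha^-}m_{\alpha^+}$ for a constant $c_1$. Let
$y_\alpha=\log(m_\alpha/\epsilon^\alpha)-c_2\alpha(1-\alpha)$.
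If $c_2$ is large in terms of $c_1$ and $\Lambda$, then $2y_\alpha<y_{\alpha^-}+y_{\alpha^+}$ for all $\alpha\in\Lambda$. So $y$ attains its maximum at $0$ or $1$, where it vanishes.
\end{proof}

Let $Y^\sharp$ solve $A_0Y^\sharp+Y^\sharp A_0^\top+\Gamma_0\Gamma_0^\top=0$, and put $\kappa=\eta/4$.

\begin{lemma}\label{lem:valley}
Let $x_0=1$ and $0<x_\alpha\le\kappa$ for $\alpha\in\Lambda\cup\{1\}$. Suppose that $x_\alpha^2\le\kappa x_{\alpha^-}x_{\alpha^+}$ for all $\alpha\in\Lambda$, and put
\[
Y=Y^*+\Delta(x)+2x_1I_h\otimes Y^\sharp.
\]
Then $(\mathcal T(Y),KY)\in\mathscr C\times\mathcal P$, and $\varphi=2hx_1^2\|\off(Y^\sharp)\|^2$ at this point.
\end{lemma}

\begin{proof}
By \eqref{Z}, $Z(\mathcal T(Y))=\Gamma G\Gamma^\top$ with $G=\eta G^*+\mathcal J(x)+2x_1I$. This matrix is block diagonal, with one block for the modules $(\alpha,\cdot)$ of each $\alpha$. Write a vector of that block as $p+y$, where $p=s_+p_\alpha^++s_-p_\alpha^-\in\ker G^*$ and $y\perp\ker G^*$. Here $s_-=0$ if $\alpha^-=0$. With $a^2=x_{\alpha^+}s_+^2+x_{\alpha^-}s_-^2$ and $a\ge0$, the hypotheses give
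\[
\ip p{Gp}\ge2a^2+2x_\alpha s_+s_-\ge a^2,\qquad\|\mathcal J(x)p\|^2\le3\kappa a^2,\qquad\ip y{Gy}\ge(\eta-\kappa)\|y\|^2=3\kappa\|y\|^2.
\]
Since $\ip y{Gp}=\ip y{\mathcal J(x)p}$, we get $\ip{p+y}{G(p+y)}\ge(a-\sqrt{3\kappa}\|y\|)^2$. Thus $G\succeq0$. Then $A_cY+YA_c^\top\preceq-\Sigma$, so $Y\succ0$ and $\mathcal T(Y)\in\mathscr C$. Only the third term of \eqref{phi} can be nonzero at this point.
\end{proof}

\subsection{Growth at the Minimizer}

Let $\Delta_\alpha$ denote $\Delta(x)$ at the unit vector of $\alpha\in\Lambda$, and put $\nu=(\mathcal T(\Delta_{\alpha_*}),K\Delta_{\alpha_*})$. Both components of $\nu$ are nonzero.

\begin{definition}
The plant has a \emph{valley of order $q>2$} if the following hold for some $q'\in(0,q)$.
\begin{itemize}
\item[(V1)] On bounded sets, if $\varphi(W,P)\le r$ with $0<r\le1$, then $(W,P)=(W^*,P^*)+t\nu+O(r^{1/q'})$ for some $t=O(r^{1/q})$.
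\item[(V2)] As $t\downarrow0$, there are points $(W^*,P^*)+t\nu+o(t)$ in $\mathscr C\times\mathcal P$ at which $\varphi=O(t^q)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop}
There is an absolute constant $\gamma_0\in(0,1]$ such that the following hold for every mediated set.
\begin{itemize}
\item[(a)] The known plant \eqref{plant} has a valley of order $2/\alpha_*$.
\item[(b)] If $\alpha_*<1/2$, finitely many vertices can be added to \eqref{plant} so that Assumption \ref{ass} holds, $W^*\in\mathscr C$, and the plant has a valley of order $1/\alpha_*$.
\item[(c)] In both cases $(W^*,P^*)$ is the unique global minimizer of $F$ for $0<\gamma\le\gamma_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Lemmas \ref{lem:res} and \ref{lem:chain} with $\epsilon=r^{1/2}$ give (V1) with $q'=2/\alpha'$. For (V2), apply Lemma \ref{lem:valley} with
\begin{equation}\label{curve}
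x_\alpha=\kappa\epsilon^\alpha e^{-c\alpha(1-\alpha)},\qquad\alpha\in\Lambda\cup\{1\},\quad0<\epsilon\le1.
\end{equation}
Its hypotheses hold when $c$ is large. With $t=x_{\alpha_*}$, every other $x_\alpha$ is $o(t)$, and $x_1\asymp t^{1/\alpha_*}$.

(b) See the Appendix.

(c) Adding vertices only shrinks $\mathscr C$, so it suffices to treat the known plant. Split \eqref{phi} as $\varphi=\sum_i\varphi_i$, where $\varphi_i$ collects the contributions of block row $i$ to the four terms. Each $\varphi_i$ is convex and nonnegative for $W\in\mathscr C$, and it vanishes at $(W^*,P^*)$. We claim that $\varphi_i\ge c_0$, for an absolute constant $c_0>0$, whenever $P_{ii}$ has a zero entry.

Let $W^{(i)}$ be the $6\times6$ principal submatrix of $W$ belonging to module $i$. Some entry of $(W^{(i)},P_{ii})$ differs from its value at $(W^*,P^*)$ by at least $23$. Move along the segment towards $(W^*,P^*)$ until the largest such difference is $1$. This does not increase $\varphi_i$. Let $\epsilon^2$ be the new value of $\varphi_i$; we may assume that $\epsilon\le1$.

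The derivation of \eqref{local} uses only $\varphi_i$, the bound on $W^{(i)}$, and the fact that row $i$ of $N$ has at most two nonzero entries. So \eqref{local} holds with absolute constants, as do the $(i,i)$ blocks of the last two relations in \eqref{res}. Since $Z(W)_{ii}\succeq0$ and $J_0$ has eigenvalues $\pm1$, we get $|\xi_i|\le\eta+O(\epsilon)$. All entries of $\Delta_0$, $K_0\Delta_0$ and $K_0\Delta_0K_0$ have modulus at most $1/2$. Hence $1\le\eta/2+O(\epsilon)$, which proves the claim.

If exactly $j$ of the blocks $P_{ii}$ have a zero entry, then $F(W,P)-F(W^*,P^*)\ge\varphi-9\gamma j$. For $\gamma\le\gamma_0\doteq\min\{1,c_0/18\}$ this is at least $\varphi/2$. By (V1), $\varphi$ vanishes only at $(W^*,P^*)$.
\end{proof}

\section{Convergence Analysis}

A large exponent only weakens the upper bound \eqref{rate}. To prove that the iterates are slow, we compare them with points in the valley.

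Fix a plant from Proposition \ref{prop}, a weight $\gamma\le\gamma_0$ and admissible step sizes. Put $u^*=-\nabla_WH(W^*,P^*)$, $\omega^*=(W^*,P^*,u^*)$ and
\begin{gather*}
\|(W,P,u)\|_\diamond^2=\tau\|W\|^2+(\mu-\rho)\|P\|^2+\frac1{\sigma\beta}\|u\|^2,\\
r_k=\varphi(z^k,P^k)+\|W^k-z^k\|^2+\|u^k-u^*\|^2.
\end{gather*}
The next estimate adapts the usual Fej\'er-type argument for ADMM (see, e.g., \cite{HY}) to scheme \eqref{PALM}.

\begin{lemma}\label{lem:fejer}
There are $R_0,c>0$, depending only on $\gamma$ and the step sizes, with the following property. Let $\|\omega^0-\omega^*\|_\diamond\le R_0$. Then $P^k$ has the same support as $P^*$ for all $k\ge1$. Moreover, for all $k\ge0$ and every $\omega^\circ=(W^\circ,P^\circ,u^*)$ with $(W^\circ,P^\circ)\in\mathscr C\times\mathcal P$,
\begin{equation}\label{fejer}
\|\omega^{k+1}-\omega^\circ\|_\diamond^2+c\,r_{k+1}\le\|\omega^k-\omega^\circ\|_\diamond^2+2\varphi(W^\circ,P^\circ).
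\end{equation}
\end{lemma}

\begin{proof}
The first line of \eqref{PALM} applies hard thresholding at level $\vartheta=\sqrt{2\gamma/\mu}<1$ to $(1-\rho/\mu)P^k+(\rho/\mu)L^k$. Choose $R_0$ so that $\|\omega^k-\omega^*\|_\diamond\le R_0$ implies $\|W^k-W^*\|<\vartheta$ and $\|P^k-P^*\|<\vartheta$. On this ball, thresholding keeps exactly the support of $P^*$, so it acts as the projection onto $\mathcal P$. It suffices to prove \eqref{fejer} for $\omega^k$ in the ball, because the case $\omega^\circ=\omega^*$ then shows that the ball is invariant.

Let
\[
\hat f=f-f(W^*)-\ip{u^*}{\cdot-W^*},\qquad b(W,P)=\mathcal A(W-W^*)+\mathcal B(P-P^*).
\]
Since $\nabla_PH(W^*,P^*)=0$, we have $\varphi=\hat f+\frac\rho2\|b\|^2$. On $\mathscr C$, the function $\hat f$ is the sum of the first two terms of \eqref{phi}, so $\hat f\ge0$. Drop the index $k$, write $+$ for $k+1$, and put
\[
d_W=W^+-W,\qquad d_P=P^+-P,\qquad s=W^+-z^+,\qquad\hat u=u-u^*.
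\]
Let $b'$, $b^+$ and $b^\circ$ be the values of $b$ at $(W,P^+)$, $(W^+,P^+)$ and $(W^\circ,P^\circ)$. The first three lines of \eqref{PALM} give
\begin{gather*}
\ip{(\mu-\rho)d_P+\rho\mathcal B^\top b'}{P^+-P^\circ}=0,\\
y\doteq\hat u+\beta s-\beta d_W\in\partial\hat f(z^+),\qquad\tau d_W+\rho\mathcal A^\top b'+y=0.
\end{gather*}
Pair the last equation with $W^+-W^\circ=s+z^+-W^\circ$, add the first, and use the subgradient inequality. This yields
\[
\tau\ip{d_W}{W^+-W^\circ}+(\mu-\rho)\ip{d_P}{P^+-P^\circ}+\rho\ip{b'}{b^+-b^\circ}+\ip ys+\hat f(z^+)\le\hat f(W^\circ).
\]
Since $b^+=b'+\mathcal Ad_W$ and $\hat u^+=\hat u+\sigma\beta s$,
\begin{align*}
2\ip{b'}{b^+-b^\circ}&\ge\|b^+\|^2-\|b^\circ\|^2-\|d_W\|^2,\\
2\ip ys&=\tfrac1{\sigma\beta}\big(\|\hat u^+\|^2-\|\hat u\|^2\big)+\beta(2-\sigma)\|s\|^2-2\beta\ip{d_W}s.
\end{align*}
Therefore $\|\omega-\omega^\circ\|_\diamond^2-\|\omega^+-\omega^\circ\|_\diamond^2+2\varphi(W^\circ,P^\circ)$ is at least
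\[
\Big[(\tau-\rho)\|d_W\|^2-2\beta\ip{d_W}s+\beta(2-\sigma)\|s\|^2\Big]+\rho\|b^+\|^2+2\hat f(z^+).
\]
The bracket is positive definite by \eqref{adm}. Both $b(z^+,P^+)=b^+-\mathcal As$ and
\[
\hat u^+=(\beta-\tau)d_W+(\sigma-1)\beta s-\rho\mathcal A^\top(b^+-\mathcal Ad_W)
\]
are bounded linear functions of $(d_W,s,b^+)$. So the expression above is at least $c\,r_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\rho>0$, $0<\gamma\le2\gamma_0/\rho$, and let $\theta\in(1/2,1)$ be rational. There is a plant with scalar blocks satisfying Assumption \ref{ass}, which is known if $\theta\ge3/4$, with the following properties.
\begin{itemize}
\item The function $F$ has a unique global minimizer $(W^*,P^*)$, and the exponent there is $\theta$.
\item For every choice of admissible step sizes, there is a nonempty open set of initial points from which
\[
\|W^k-W^*\|\asymp\|P^k-P^*\|\asymp k^{-\frac{1-\theta}{2\theta-1}},\qquad F(z^k,P^k)-\min F\gtrsim k^{-\frac1{2\theta-1}}.
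\]
\end{itemize}
\end{theorem}

\begin{proof}
Scale to $\rho=2$, and let $q=1/(1-\theta)$. Use Proposition \ref{prop}(a) with $\alpha_*=2/q$ if $\theta\ge3/4$, and Proposition \ref{prop}(b) with $\alpha_*=1/q$ otherwise. The plant has a valley of order $q$. By (V1), (V2) and Lemma \ref{lem:growth}, the exponent at its unique minimizer is $\theta$. Note that $(1-\theta)/(2\theta-1)=1/(q-2)$.

\emph{Step 1: upper bound.} Let $d_k=\|\omega^k-\omega^*\|_\diamond$, and suppose that $d_0\le R_0$. By \eqref{fejer},
\begin{equation}\label{decrease}
d_k^2+c\,r_k\le d_{k-1}^2.
\end{equation}
In particular, $(z^k,P^k)$ stays in a fixed bounded set. Since $q>2$, (V1) gives $d_k^q\lesssim r_k$. Hence $d_{k-1}^2\ge d_k^2(1+c'd_k^{q-2})$ for some $c'>0$. As $d_k\le R_0$, the quantity $d_k^{2-q}$ increases by at least a positive constant at each step with $d_k>0$. Thus $d_k=O(k^{-1/(q-2)})$.

\emph{Step 2: the iterates stay near a point of the valley.} Extend $\nu$ by a zero $u$-component, and rescale it so that $\|\nu\|_\diamond=1$. Let $8a\in(0,1]$ be the smaller of the $\diamond$-norms of its $W$- and $P$-components. Fix a small $\bar t\le R_0$. Call $(k,t)$ \emph{aligned} if
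\[
0<t<\bar t\qquad\text{and}\qquad\|\omega^k-\omega^*-t\nu\|_\diamond<at.
\]
Our open set consists of the $\omega^0$ for which $(0,t_0)$ is aligned for some $t_0<\bar t/2$. For these points $d_k\le d_0\le9\bar t/16$.

Let $(k,t)$ be aligned. If $\bar t$ is small, (V2) provides a point $\omega^\circ$ within $at$ of $\omega^*+t\nu$ at which $\varphi=O(t^q)$. Put $T_t=\lfloor c_1t^{2-q}\rfloor$, where the constant $c_1>0$ is chosen so that $2T_t\varphi(W^\circ,P^\circ)\le5a^2t^2$. Summing \eqref{fejer} gives $\|\omega^j-\omega^\circ\|_\diamond\le3at$ for $k\le j\le k+T_t$. Hence
\begin{equation}\label{stay}
\|\omega^j-\omega^*-t\nu\|_\diamond\le4at\qquad\text{for }k\le j\le k+T_t.
\end{equation}
For these $j$, the $W$- and $P$-components of $\omega^j-\omega^*$ each have $\diamond$-norm at least $4at$.

\emph{Step 3: alignment is restored.} By \eqref{decrease}, $\sum_{j>k}r_j=O(t^2)$. So some $j\in(k+T_t/2,\,k+T_t]$ has $r_j=O(t^q)$. At this $j$, (V1) gives a number $t'$ with
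\[
\omega^j-\omega^*=t'\nu+O(t^{q/q'}+t^{q/2})=t'\nu+o(t).
\]
The constants here do not depend on $k$ or $t$. Comparison with \eqref{stay} gives $t'\ge t/3$ for small $\bar t$, and the error term is then less than $at'$. Also $t'\le\frac87d_j<\bar t$. Thus $(j,t')$ is aligned.

\emph{Step 4: lower bound.} By induction there are aligned pairs $(k_i,t_i)$ with $k_0=0$,
\[
T_{t_i}/2<k_{i+1}-k_i\le T_{t_i},\qquad t_{i+1}\ge t_i/3.
\]
Let $k_{i+1}\le k\le k_{i+2}$. Then $k\gtrsim t_i^{2-q}$. By Step 2, both $\|W^k-W^*\|$ and $\|P^k-P^*\|$ are at least a constant times $t_{i+1}\ge t_i/3\gtrsim k^{-1/(q-2)}$. Finally, Lemma \ref{lem:fejer} and (V1) give
\[
F(z^k,P^k)-\min F=\varphi(z^k,P^k)\gtrsim\|P^k-P^*\|^q\gtrsim k^{-q/(q-2)},
\]
and $q/(q-2)=1/(2\theta-1)$.
\end{proof}

\begin{corollary}\label{cor:all}
Fix $\rho>0$. Over all plants satisfying Assumption \ref{ass}, all block structures and all $\gamma>0$, the set of exponents at critical points is $\mathbb Q\cap[1/2,1)$. Over known plants it is $\{1/2\}\cup(\mathbb Q\cap[3/4,1))$.
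\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:growth} with Theorems \ref{thm:gap} and \ref{thm:rate}. The function $F$ is closed and coercive, so it has a minimizer. By Theorem \ref{thm:gap}, the exponent there is $1/2$ for every known plant with $n\le2$.
\end{proof}

The constants in Theorem \ref{thm:rate} depend on the plant. Those in the next theorem do not.

\begin{theorem}\label{thm:double}
Fix $\rho>0$, $0<\gamma\le2\gamma_0/\rho$ and admissible step sizes. There are constants $R_1,\epsilon_0,c_2>0$ such that, for every $\ell\ge1$, some known plant with $n=6\ell-3$ states and scalar blocks has the following properties.
\begin{itemize}
\item $B_2=D^\top D=I$ and $Q=I\otimes Q_0$. The matrix $A$ has integer entries of modulus at most $37$, and $I/60\preceq\frac\rho2\Sigma\preceq320I$.
\item The function $F$ has a unique global minimizer $(W^*,P^*)$, with exponent $1-2^{-\ell-1}$.
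\item From every initial point in some $\diamond$-ball of radius $R_1$, the iterates $(W^k,P^k)$ converge to $(W^*,P^*)$, but
\[
\min\big\{\|W^k-W^*\|,\ \|P^k-P^*\|\big\}\ge\epsilon_0\qquad\text{for all }k\le c_2\,2^{2^\ell}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Scale to $\rho=2$. Take $\Lambda=\{2^{-1},\dots,2^{-\ell}\}$ with $\alpha^-=0$ and $\alpha^+=2\alpha$. There are $h=2\ell-1$ modules, and each label is used at most twice. The first two claims follow from \eqref{plant}, Proposition \ref{prop} and Lemma \ref{lem:growth}.

For $0<\zeta\le1/2$, apply Lemma \ref{lem:valley} with
\[
x_{2^{-j}}=\kappa\zeta^{2^{\ell-j}},\qquad j=0,\dots,\ell.
\]
Let $\omega^\circ=(W^\circ,P^\circ,u^*)$ be the resulting point. We have $\sum_{\alpha\in\Lambda}x_\alpha^2\le\zeta^2$ and $hx_1^2\le\zeta^{2^\ell}$. Hence, with constants independent of $\ell$,
\[
\|\omega^\circ-\omega^*\|_\diamond=O(\zeta),\qquad\varphi(W^\circ,P^\circ)=O\big(2^{-2^\ell}\big).
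\]
In a module with label $2^{-\ell}$, the $(1,1)$ entries of $Y^\circ-Y^*$ and $P^\circ-P^*$ both equal $\kappa\zeta/2+O(\zeta^2)$. Fix $\zeta$, independently of $\ell$, so that these entries are at least $\kappa\zeta/4$ and $\|\omega^\circ-\omega^*\|_\diamond\le R_0/2$.

Put $\epsilon_0=\kappa\zeta/8$. Choose $R_1\le R_0/2$ so that $\|(W,P,u)\|_\diamond\le2R_1$ implies $\|W\|,\|P\|\le\epsilon_0$. Let $\|\omega^0-\omega^\circ\|_\diamond\le R_1$. Step 1 of the preceding proof gives convergence to $\omega^*$, while \eqref{fejer} gives
\[
\|\omega^k-\omega^\circ\|_\diamond^2\le R_1^2+O\big(k\,2^{-2^\ell}\big).
\]
For a suitable $c_2$, this is at most $4R_1^2$ when $k\le c_22^{2^\ell}$. For these $k$, the iterates $W^k$ and $P^k$ lie within $\epsilon_0$ of $W^\circ$ and $P^\circ$. The latter are at distance at least $2\epsilon_0$ from $W^*$ and $P^*$.
\end{proof}

By Theorems \ref{thm:gap} and \ref{thm:double}, the worst exponent of a known plant with $n=6\ell-3$ states lies between $1-2^{-(n+9)/6}$ and $1-2^{1-n}$. It is therefore $1-2^{-\Theta(n)}$.

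\begin{remark}
The scope of the lower bounds is as follows.
\begin{itemize}
\item The plants are degenerate by design, and $\Sigma$ is matched to $\rho$. The penalty does not vanish at the minimizer, since $Y^*$ is not diagonal. Nothing is claimed for generic plants or for all initial points.
\item The slow convergence occurs although the design problem is feasible. The limiting gain $K$ is stabilizing and has the same support as $P^*$. For \eqref{plant}, the constrained problem is strictly feasible on that support: take $Y=I$ and $L=P=cI$, with $c$ and $W_3$ large.
\item Theorem \ref{thm:double} concerns the iterates $W^k$ and $P^k$, whose errors are the ones bounded in Theorem 5 of \cite{FLN}. The objective values and the gains $LY^{-1}$ computed from $z^k$ converge faster on these plants. Indeed, $\sum_k\varphi(z^k,P^k)<\infty$ by \eqref{decrease}, and $\|LY^{-1}-K\|^2\lesssim\varphi$ near $W^*$ by \eqref{res}.
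\end{itemize}
\end{remark}

\section{A Three-State Example}

\begin{example}
Let $\Lambda=\{1/2\}$ and $\rho=2$. The plant \eqref{plant} has $B_2=D^\top D=I_3$ and
\[
A=\begin{bmatrix}9&25&-37\\-7&-23&27\\-1&-7&5\end{bmatrix},\qquad
C^\top C=\begin{bmatrix}1&1&-1\\1&13&5\\-1&5&13\end{bmatrix},\qquad
B_1B_1^\top=\Sigma_0-\frac1{120}\begin{bmatrix}-4\\3\\1\end{bmatrix}\begin{bmatrix}-4\\3\\1\end{bmatrix}^\top.
\]
For $\gamma\le\gamma_0$, the minimizer has $Y^*=Y_0$ and gain $\one\one^\top$. Its exponent is $3/4$, and the error of PALM has exact order $k^{-1/2}$ from an open set of initial points. By Theorem \ref{thm:gap}, no known plant with fewer states has $\theta>1/2$, and none with three states has $\theta>3/4$.
\end{example}

\section{Conclusion}

For a fixed penalty parameter, we have determined the {\L}ojasiewicz exponents of the penalized SF-LQ problem, with and without uncertainty. The sublinear rate of \cite{FLN} is attained at each possible exponent above $1/2$. Under its standing assumptions alone, the matrix iterates therefore obey no bound $O(k^{-c})$ with $c>0$ independent of the plant. We have not determined the constant in the worst-case exponent $1-2^{-\Theta(n)}$, or the least number of vertices needed for an exponent in $(1/2,3/4)$.

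\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop}(b)}

\begin{proof}
We add vertices so that Lemma \ref{lem:chain} applies with $\epsilon=\varphi$ in place of $\varphi^{1/2}$. Let $\mathcal D$ be the space of all $\Delta(x)$, let $v_0\in\mathbb R^n$ be the all-ones vector, and put $w_0=-A_c^\top v_0$. Since $\Gamma^\top v_0=0$, we obtain from \eqref{Z} and the Lyapunov equation for $Y^*$ that
\[
A_c\Delta v_0=\Delta w_0,\qquad w_0^\top\Delta v_0=0\quad(\Delta\in\mathcal D),\qquad2v_0^\top Y^*w_0=v_0^\top\Sigma v_0.
\]
Call $(v,w,y)\in(\mathbb R^n)^3$ \emph{compatible} if it lies in a fixed small neighborhood of $(v_0,w_0,v_0)$ and $w\perp\mathcal Dv$. Define
\[
\chi_{v,w,y}(\hat Y,E)=w^\top\hat Yv+y^\top Ev,\qquad\chi_0=\chi_{v_0,w_0,v_0}.
\]
For $W\in\mathscr C$, equations \eqref{Z} and \eqref{phi} give
\begin{equation}\label{chi}
2\chi_0=v_0^\top Z(W)v_0\le h\ip K{Z(W)}\le h\varphi.
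\end{equation}

\emph{Step 1: a vertex that enforces $\chi_{v,w,y}\ge0$.} Take a compatible triple. Rescale $(w,y)$ by a factor near $1$ so that $2v^\top Y^*w=v^\top\Sigma v$. For $\Delta\in\mathcal D$, put
\[
b_\Delta=(Y^*)^{-1}\Delta v,\qquad\pi(\Delta)=-2b_\Delta^\top\Delta w-b_\Delta^\top\Sigma b_\Delta.
\]
We claim that the quadratic form $\pi$ is positive definite. By continuity it suffices to check this at $(v_0,w_0)$, where $\pi(\Delta)=b_\Delta^\top Z^*b_\Delta$. Since $Y_0^{-1}\Delta_0\one=\frac18(2,3,-5)^\top$, the component of $\Gamma^\top b_{\Delta(x)}$ in module $i$ is $-\frac18x_{\lambda(i)}(1,4)^\top$. Suppose that $\Gamma^\top b_{\Delta(x)}\in\ker G^*$. If $\alpha^-=0$, its coordinate at $e'_{(\alpha,0)}$ vanishes, so $x_\alpha=0$. If $\alpha^->0$, its three coordinates on the support of $p_\alpha^-$ agree. Then $4x_\alpha=x_{\alpha^-}=4x_{\alpha^-}$, and again $x_\alpha=0$. This proves the claim.

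Since $v^\top\Delta w=0$, the claim implies that $b_\Delta\notin\mathbb Rv$ for $\Delta\ne0$. So there is $Z'\succeq0$ with kernel $\mathbb Rv$ and $b_\Delta^\top Z'b_\Delta=\pi(\Delta)$ for all $\Delta\in\mathcal D$. On the span of $v$ and the $b_\Delta$, define a linear map $\Omega$ by
\[
\Omega v=\tfrac12\Sigma v-Y^*w,\qquad\Omega b_\Delta=-\Delta w-\tfrac12(\Sigma+Z')b_\Delta.
\]
Then $v^\top\Omega v=0$, $b_\Delta^\top\Omega b_\Delta=0$, and $v^\top\Omega b_\Delta+b_\Delta^\top\Omega v=-2v^\top\Delta w=0$. Hence $\Omega$ extends to a skew-symmetric matrix. The matrix $A'=-\big(\frac12(\Sigma+Z')+\Omega\big)(Y^*)^{-1}$ satisfies
\[
A'Y^*+Y^*A'^\top=-\Sigma-Z',\qquad A'^\top v=-w,\qquad A'\Delta v=\Delta w.
\]
In particular,
\begin{equation}\label{kill}
(A'\Delta+\Delta A'^\top)v=0\qquad\text{for all }\Delta\in\mathcal D.
\end{equation}
Choose $B'$ with $B'^\top v=y$. The LMI of the vertex $(A'+B'K,B')$ is
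\begin{equation}\label{newlmi}
Z'-A'\hat Y-\hat YA'^\top+B'E+E^\top B'^\top\succeq0.
\end{equation}
It holds at $W^*$, and it holds strictly at $2W^*+\diag(0,I)$. Evaluating its quadratic form at $v$ gives $\chi_{v,w,y}\ge0$. The gain $K$ stabilizes every convex combination of such vertices and \eqref{plant}, with the common certificate $Y^*$. So adding such vertices preserves Assumption \ref{ass}.

\emph{Step 2: these inequalities leave only $\mathcal D$ free.} Let $\hat Y$ be symmetric, and suppose that $(\hat Y,E)$ satisfies $\chi_0\le0$ and $\chi_{v,w,y}\ge0$ for all compatible triples. We show that $\hat Y\in\mathcal D$ and $E=0$.

The linear function $(w,y)\mapsto\chi_{v_0,w,y}$ on $(\mathcal Dv_0)^\perp\times\mathbb R^n$ has a local minimum at $(w_0,v_0)$, so it vanishes. Thus $Ev_0=0$ and $\hat Yv_0\in\mathcal Dv_0$. Subtracting an element of $\mathcal D$ from $\hat Y$ changes no compatible $\chi$, so we may assume that $\hat Yv_0=0$.

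Take $a\in\mathbb R^n$ and a compatible triple $(v_0,w,y)$. Let $w_t$ be the projection of $w$ onto $(\mathcal D(v_0+ta))^\perp$. This space has constant dimension for small $t$, so $w_t\to w$ as $t\to0$. For small $t$ of either sign,
\begin{equation}\label{perturb}
0\le\chi_{v_0+ta,\,w_t,\,y}=t\,(w_t^\top\hat Ya+y^\top Ea).
\end{equation}
Hence $\hat Yw+E^\top y=0$ on an open subset of $(\mathcal Dv_0)^\perp\times\mathbb R^n$. It follows that $E=0$ and that the range of $\hat Y$ lies in $\mathcal Dv_0$. So
\[
\hat Y=\sum_{\alpha,\tilde\alpha\in\Lambda}c_{\alpha\tilde\alpha}(\Delta_\alpha v_0)(\Delta_{\tilde\alpha}v_0)^\top
\]
for some coefficients $c_{\alpha\tilde\alpha}$. Now take $w=w_0$ in \eqref{perturb}, and use $w_t^\top\Delta_\alpha v_0=-t\,w_t^\top\Delta_\alpha a$. Dividing by $t^2$ and letting $t\to0$ gives
\[
\sum_{\alpha,\tilde\alpha}c_{\alpha\tilde\alpha}\,(a^\top\Delta_\alpha w_0)(a^\top\Delta_{\tilde\alpha}v_0)\le0\qquad\text{for all }a.
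\]
The $2|\Lambda|$ vectors $\Delta_\alpha w_0$ and $\Delta_\alpha v_0$ are linearly independent. Indeed, different labels give disjoint supports, and on each module $w_0$ equals $(2,8,8)^\top$ plus a multiple of $\one$. So the factors in the sum can be prescribed freely, and all $c_{\alpha\tilde\alpha}$ vanish.

\emph{Step 3: the valley.} By Step 2 and compactness of the unit sphere of $\mathcal D^\perp\times\mathbb R^{n\times n}$, finitely many of the inequalities $\chi_{v,w,y}\ge0$ already force $\chi_0>0$ on that sphere. Add the corresponding vertices. By homogeneity and \eqref{chi},
\[
\dist(\hat Y,\mathcal D)+\|E\|\lesssim\chi_0\lesssim\varphi
\]
on the new set $\mathscr C$. If $\varphi\le r$, Lemma \ref{lem:chain} therefore gives $\hat Y=\Delta(x)+O(r)$ with $x_\alpha=O(r^\alpha)$. The last two relations in \eqref{res} still hold with error $O(r^{1/2})$. This proves (V1) with $q=1/\alpha_*$ and $q'=\max\{2,1/\alpha'\}<q$.

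For (V2), take $Y$ from Lemma \ref{lem:valley} and \eqref{curve}, and replace it by $Y+c'x_1Y^*$ for a large constant $c'$. Keep $W=\mathcal T(Y)$ and $P=KY$. This adds $c'x_1(\Sigma+Z^*)$ to $Z(W)$, so the original LMI still holds. The left side of \eqref{newlmi} becomes
\[
\big[Z'-A'\Delta(x)-\Delta(x)A'^\top\big]+\big[c'x_1(\Sigma+Z')+O(x_1)\big],
\]
where the $O(x_1)$ term does not depend on $c'$. The first bracket is positive semidefinite for small $x$, by \eqref{kill} and $\ker Z'=\mathbb Rv$. The second is positive semidefinite for large $c'$. With $t=x_{\alpha_*}$, the point equals $(W^*,P^*)+t\nu+o(t)$, and \eqref{phi} gives $\varphi=O(x_1)=O(t^{1/\alpha_*})$.
\end{proof}

\end{document}
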